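\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\low}{\mathbf{low}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Ot}{\widetilde{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Persistent (Co)Homology over the Rationals:\\ Representatives in Nearly Optimal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lazy and exhaustive reductions of a filtration with $n$ simplices can be computed with $O(n^\omega)$ field operations. Over the rationals, the coefficients of the representatives can grow to about $n$ bits, so these algorithms spend about $n^{\omega+1}$ bit operations on an output of about $n^3$ bits.
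In this paper, we close this gap without assuming $\omega=2$. We give a Las Vegas algorithm that computes either decomposition $\mat R=\mat D\mat V$ over $\QQ$, together with $\mat V^{-1}$, in expected $\Ot(n^3)$ bit operations. For explicitly written output, this is worst-case optimal up to logarithmic factors: there are two-dimensional filtrations for which every choice of $\mat R$ takes $\Omega(n^3)$ bits.
The algorithm applies to any integer matrix with $\beta$-bit entries and takes expected time $\Ot(n^3\beta)$. It yields the same bound for the exact inverse, $LU$ factorization, and Gram--Schmidt orthogonalization, whenever these exist. For the inverse, such a bound was known for well-conditioned matrices. The main idea is to use lattice reduction to store a whole block of partially reduced columns in nearly the space of one column.
\end{abstract}

\section{Introduction}

Persistent homology~\cite{ELZ} is computed by reducing a boundary matrix $\mat D$ to a matrix $\mat R=\mat D\mat V$. The pivots of $\mat R$ give the diagram, and the columns of $\mat R$ and $\mat V$ give its representatives. The diagram can be found with $O(n^\omega)$ field operations~\cite{MMS}, where $\omega>2$ is any feasible exponent of matrix multiplication. Morozov and Skraba~\cite{MS} obtained the same bound for the two decompositions that applications ask for. The \emph{exhaustive} one produces lexicographically optimal cycles~\cite{CSLV}, and the \emph{lazy} one is used in topological optimization~\cite{NM}. These matrices have only $n^2$ entries, which raises the question of whether representatives can be computed as fast as they can be written down.

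We answer this question for rational coefficients. They are the natural choice when a representative is to be read as a real or an integer chain, as in circular coordinates~\cite{circular} and in cycle optimization by linear programming~\cite{Li}. Over $\QQ$ a field operation does not take constant time. The entries of $\mat R$ and $\mat V$ are ratios of minors of $\mat D$, so they have $\Ot(n)$ bits each and $\Ot(n^3)$ bits in total. Fraction-free elimination~\cite{Bareiss} takes $\Ot(n^4)$ bit operations. Running the algorithms of~\cite{MS} modulo sufficiently many primes takes $\Ot(n^{\omega+1})$, which is about $n^{3.25}$ with the recent bound of $9/4$ on the exponent~\cite{OpenAI}. We remove the dependence on $\omega$.

\begin{theorem}\label{thm:main}
Let $\mat D$ be an $n\times n$ integer matrix with entries of absolute value less than $2^\beta$. A Las Vegas algorithm computes the matrices $\mat R$, $\mat V$, and $\mat U=\mat V^{-1}$ of the lazy or the exhaustive reduction of $\mat D$ over $\QQ$, with entries in lowest terms, in expected $\Ot(n^3\beta)$ bit operations.
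\end{theorem}

For a filtration we have $\beta=1$, and Theorem~\ref{thm:lower} gives a matching worst-case lower bound on the size of the output. The rational decomposition also specializes to every prime field in which the pivots are the same as over $\QQ$. For a batch of at least $n$ such primes, of $O(\log n)$ bits each, the cost is $\Ot(n^2)$ per field (Corollary~\ref{cor:primes}). We do not improve the running time over a single fixed finite field.

We never use $\mat D^2=0$, so the theorem is also a statement about exact Gaussian elimination (Corollary~\ref{cor:algebra}). One integer linear system, or one determinant, can be handled in $\Ot(n^\omega\beta)$ time~\cite{Sto05}. For the whole inverse, Storjohann~\cite{Sto15} obtained a bound of essentially $n^3(\beta+\log\kappa)$, where $\kappa$ is the condition number. This is nearly optimal for well-conditioned matrices, but $\log\kappa$ can be of order $n\beta$. To our knowledge, no bound of $\Ot(n^3\beta)$ was known for the inverse of a general integer matrix or for its triangular factors. For sparse matrices, block Krylov methods compute the inverse faster than matrix multiplication~\cite{EGGSV,CK}, but still in superquadratic time per prime. For other work on coefficients in persistence, see~\cite{BM,DT}.

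Our algorithm splits the columns recursively, like the column algorithm of~\cite{MS}. After the pivots to its left have been applied, a block of $s$ columns may have entries of $\Ot(n)$ bits. The rest of the computation needs only the \emph{span} of these columns, and the span has an integer basis whose entries have $\Ot(n/s)$ bits on average. We find such a basis from a low-precision modular image of the block, without ever computing its exact columns. The basis is exact, so it supplies images of both halves of the block at higher precision. Every level of the recursion then costs $\Ot(n^3)$.

This plan comes from polynomial matrices. Jeannerod and Villard~\cite{JV}, and later Zhou, Labahn, and Storjohann~\cite{ZLS}, invert them in nearly optimal time using minimal kernel bases. Our compression step is modeled on the algorithm of Storjohann and Villard~\cite{SV} for polynomial kernels, which combines lifting, random projection, and a trade-off between the number of vectors and their degree. Over the integers, minimal bases have to be replaced by reduced lattice bases, as Bright and Storjohann~\cite{BS} do to reconstruct a single vector. The difficulty is that lattice reduction is too slow and too inaccurate in dimension $n$. We show that it is needed only in dimension $O(n^{2/5})$, and only in a weak form.

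\section{Preliminaries}

We consider a filtration that adds $n\ge2$ simplices one at a time. Its boundary matrix $\mat D$ has rows and columns in filtration order. Except in Section~\ref{sec:size}, $\mat D$ may be any square integer matrix.

\paragraph{Notation.}
\begin{itemize}
\item We write $[a]=\{1,\ldots,a\}$ and $(a,b]=\{a+1,\ldots,b\}$. The submatrix of $\mat M$ on rows $L$ and columns $J$ is $\mat M[L,J]$, and a dot stands for all indices.
\item Input entries have absolute value less than $2^\beta$, for an integer $\beta\ge1$. Logarithms are binary. We set
\[\ell=\beta+\lceil\log n\rceil,\qquad h=n\ell.\]
The absolute values in a row sum to at most $2^\ell$, so every minor is at most $2^h$ in absolute value.
\item A residue modulo $q$ is represented by an integer of absolute value at most $q/2$. A fraction has a residue if its denominator is coprime to $q$.
\item Time is measured in bit operations, and $\Ot$ hides powers of $\log(n\beta)$.
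\end{itemize}

\subsection{Lazy and Exhaustive Reductions}

For a non-zero column $j$ of $\mat R$, let $\low(j)$ be the index of its last non-zero entry. The position $(\low(j),j)$ is a \textbf{pivot}, and $\mat R$ is \textbf{reduced} if its pivots lie in distinct rows. A \textbf{decomposition} is an identity $\mat R=\mat D\mat V$ with $\mat R$ reduced and $\mat V$ invertible and upper-triangular. Over a given field, all decompositions have the same pivots~\cite{CSEM}.

Both reductions start from $\mat R=\mat D$ and $\mat V=\mat I$, visit the columns from left to right, and repeat in $\mat V$ every column operation made in $\mat R$. At column $j$, the \textbf{lazy} reduction checks whether an earlier column has its pivot in row $\low(j)$. If so, it subtracts a multiple of that column to cancel the entry, and checks again. The \textbf{exhaustive} reduction instead uses column $j$, if it is non-zero, to clear row $\low(j)$ in all later columns.

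The two are eliminations on the same submatrix in different orders; see~\cite{Umatch,DPS} for related connections with $LU$ factorization. Let $J=(j_1,\ldots,j_r)$ list the non-zero columns of $\mat R$. We order them by \emph{increasing index} for the exhaustive reduction and by \emph{decreasing $\low$} for the lazy one. Let $L=(\low(j_1),\ldots,\low(j_r))$, and let $\bar J$ list the other columns. Submatrices inherit these orders.

\begin{lemma}\label{lem:orders}
Over any field, and for either reduction, $\mat V[\bar J,\cdot]=\mat I[\bar J,\cdot]$, the matrix $\mat V[J,J]$ is unit upper-triangular, and $\mat R[L,J]=\mat D[L,J]\,\mat V[J,J]$ is lower-triangular with non-zero diagonal.
\end{lemma}
\begin{proof}
A column is added to others only when it is final and non-zero. This proves the first claim and the product formula. In the exhaustive reduction, $J$ is in its natural order, so $\mat V[J,J]$ is unit upper-triangular. Once row $\low(j)$ has been cleared to the right of $j$, it stays clear, since all columns used afterwards vanish in that row. So $\mat R[L,J]$ is lower-triangular.

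In the lazy reduction, adding column $j'$ to column $j\in J$ decreases $\low(j)$ from $\low(j')$ to a smaller value. Hence $j'$ precedes $j$ in the list $J$, and by induction $\mat V[J,J]$ is unit upper-triangular. For $u<v$ we have $\low(j_u)>\low(j_v)$, so $\mat R[\low(j_u),j_v]=0$. In both cases, the diagonal consists of the pivots.
\end{proof}

A square matrix $\mat A$ is \textbf{strongly regular} if all its leading principal minors are non-zero. By the lemma, $\mat D[L,J]$ is strongly regular. A \textbf{reducer} of such a matrix is an invertible upper-triangular $\mat W$ for which $\mat A\mat W$ is lower-triangular. Column $j$ of $\mat W$ spans the kernel of $\mat A[[j-1],[j]]$, so the reducer is unique up to scaling its columns. Most of the paper is about computing it.

\subsection{Size of the Representatives}\label{sec:size}

We first show that cubic size cannot be avoided by choosing other representatives. The example is built from the familiar telescope of degree-two maps.

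\begin{theorem}\label{thm:lower}
There are filtrations of two-dimensional simplicial complexes with $n$ simplices such that, in every decomposition over $\QQ$, writing the entries of $\mat R$ as binary fractions takes $\Omega(n^3)$ bits.
\end{theorem}
\begin{proof}
Let $m\geq3$. We build a bouquet of oriented circles. First come two circles $\varphi$ and $\gamma_m$, with $m$ edges each. They are followed by $\alpha_1,\ldots,\alpha_m$, in this order, and then by $\gamma_0,\ldots,\gamma_{m-1},\psi$, all with three edges. Next, we attach discs with boundaries
\[\gamma_{i-1}-2\gamma_i\quad(1\le i\le m)\qquad\text{and}\qquad \psi-\gamma_0-\varphi.\]
Last, we attach discs with boundaries $\alpha_j-\psi$ for $j=m,m-1,\ldots,1$. To attach a disc along a closed edge path $(v_i)$, we add new vertices $w_i$ and $o$, and the triangles $v_iv_{i+1}w_i$, $v_{i+1}w_iw_{i+1}$, and $w_iw_{i+1}o$ with their faces. The complex has $n=\Theta(m)$ simplices.

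Let $G_j$ be the graph present when $\alpha_j$ is complete, and let $K_j$ be the complex present when the disc on $\alpha_j-\psi$ is complete. The classes $\varphi,\gamma_m,\alpha_1,\ldots,\alpha_{j-1}$ form a basis of $H_1(K_j;\QQ)$. So the 1-cycles of $G_j$ that bound in $K_j$ are exactly the multiples of
\[z_j=\alpha_j-\varphi-2^m\gamma_m.\]
Express $z_j$ in terms of the non-zero columns of $\mat R$ indexed by $K_j$. Their pivots are distinct, so every column used is supported in $G_j$. It is also a boundary in $K_j$. Therefore some column has one-dimensional part $\lambda z_j$, with $\lambda\ne0$. This column has $m$ entries $\pm\lambda$ and $m$ entries $\pm2^m\lambda$. One of these two numbers has numerator or denominator divisible by $2^{\lceil m/2\rceil}$. Different $j$ give different columns, for a total of at least $m^3/2$ bits.
\end{proof}

\section{Matrix and Lattice Preliminaries}

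From now on we fix $\omega=12/5$, which is feasible by~\cite{CW}. Thus $d\times d$ matrices with $k$-bit entries can be multiplied in $\Ot(d^\omega k)$ time. Products, quotients, greatest common divisors, and continued fractions of $k$-bit integers take $\Ot(k)$ time~\cite{Sch71}. So does finding the last convergent whose denominator is below a given bound. Fraction-free elimination~\cite{Bareiss} on a $d\times d$ matrix finds a maximal non-singular submatrix and its determinant and adjugate. It uses $O(d^3)$ operations on numbers whose length is proportional to that of the largest minor.

We need two more tools. The first is a form of Storjohann's high-order lifting~\cite{Sto05,PS}: the number of right-hand sides of a linear system can be traded for precision.

\begin{lemma}\label{lem:lifting}
Let $\mat A$ be a non-singular $a\times a$ matrix and $\mat B$ an $a\times t$ matrix, with $a,t\le n$ and integer entries of absolute value less than $2^\beta$. Given $1\le k=O(h/t)$, we can compute a modulus $q$, coprime to $\det\mat A$ and with $k\le\log q\le k+O(\ell)$, together with $\mat A^{-1}\mat B\bmod q$, in expected time $\Ot(n^\omega\ell)$.
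\end{lemma}
\begin{proof}
See Appendix~\ref{app:lifting}.
\end{proof}

The second is a weak but fast form of LLL reduction~\cite{LLL}. The successive minimum $\lambda_i$ of a lattice is the least $\rho$ such that the lattice contains $i$ independent vectors of Euclidean length at most $\rho$. An upper-triangular matrix $\mat B$ with positive diagonal is \textbf{size-reduced} if $|\mat B[i,j]|\le\mat B[i,i]/2$ whenever $i<j$.

\begin{lemma}\label{lem:lattice}
Let $2\le d\le k\le K=O(k)$, and let $\mat B$ be a size-reduced $d\times d$ integer matrix with diagonal entries at most $2^K$. In $\Ot(d^{\omega+2}k)$ time, we can compute a basis $b_1,\ldots,b_d$ of the lattice $\mat B\ZZ^d$ with $\|b_i\|\le2^{4k}\lambda_i$ for all $i$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lattice}.
\end{proof}

\section{Compressing a Block of Columns}

Fix a strongly regular $n\times n$ integer matrix $\mat A$. For $0\le a<n$ and a non-empty set $T\subseteq(a,n]$, define
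\[N(a,T)=\{\,y\in\QQ^n : y\text{ is supported on }[a]\cup T\text{ and }\mat A[[a],\cdot]\,y=0\,\}.\]
Since $\mat A[[a],[a]]$ is non-singular, the coordinates $y[T]$ can be chosen freely and determine $y$. Let $\mat X(a,T)$ be the basis matrix of $N(a,T)$ whose rows $T$ form the identity. Its first $a$ rows are
\begin{equation}\label{eq:X}
-\mat A[[a],[a]]^{-1}\,\mat A[[a],T].
\end{equation}
In other words, $\mat X(a,T)$ records the column operations that apply the first $a$ pivots to the columns $T$. Its entries may have about $h$ bits. The next lemma, a form of Siegel's lemma (see~\cite{BV}), shows that its span contains much smaller vectors.

\begin{lemma}\label{lem:siegel}
If $|T|=t$, then $N(a,T)$ contains $\lceil t/2\rceil$ independent integer vectors of length at most $t\,2^{2h/t}$.
\end{lemma}
\begin{proof}
The lattice $N(a,T)\cap\ZZ^n$ is the integer kernel of $\mat M=\mat A[[a],[a]\cup T]$. Its covolume is $\sqrt{\det\mat M\mat M^T}$ divided by the greatest common divisor of the maximal minors of $\mat M$. By Hadamard's inequality, this is at most $2^h$. Minkowski's second theorem gives $\lambda_1\cdots\lambda_t\le t^{t/2}2^h$. Every factor is at least $1$, and at least $t/2$ of them are at least $\lambda_{\lceil t/2\rceil}$.
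\end{proof}

\paragraph{Setup.}
For the rest of this section, assume $t=|T|\le n^{2/5}$, write $\mat X=\mat X(a,T)$, and set
\[k=\lceil 2h/t\rceil,\qquad H=2^{7k}.\]
Note that $k\ge2t$ and $k\ge2\ell\ge4$, so $2^k\ge n^2$. An \textbf{image} of $\mat X$ consists of a modulus $q$, coprime to the denominators in $\mat X$, and the matrix $\mat X\bmod q$, where
\[q\ge H^{11}\qquad\text{and}\qquad\log q=O(k).\]
An image has $O(nh)$ bits, as many as a single exact column may have. We recover short vectors from it by looking for small integer vectors $c$ such that $\mat Xc\bmod q$ is small. Posed directly, this is a lattice problem in dimension $n$. Algorithm~\ref{alg:extract} replaces the $n$ rows by $t$ random combinations, which brings the dimension down to $2t$.

\begin{algorithm}[ht]
\caption{Extract($q$, $\mat X\bmod q$)}\label{alg:extract}
\begin{algorithmic}[1]
\Repeat
\State Draw a $t\times n$ matrix $\mat G$ with independent uniform entries in $\{0,\ldots,H^3-1\}$
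\State Apply Lemma~\ref{lem:lattice} to $\mat B=\begin{bmatrix}q\mat I_t&\mat G\mat X\bmod q\\0&H^3\mat I_t\end{bmatrix}$
\State Write the first $\lceil t/2\rceil$ basis vectors as $(z_u,H^3c_u)$, with $z_u,c_u\in\ZZ^t$
\For{$u=1$ to $\lceil t/2\rceil$}
\State $x\gets\mat Xc_u\bmod q$
\State $f_i\gets$ the last convergent of $x[i]/q$ with denominator at most $H$, for $i\in[n]$
\State $\delta_u\gets$ the least common denominator of the $f_i$ \Comment{abandon this trial once it exceeds $H$}
\State $y_u\gets\delta_ux\bmod q$
\EndFor
\Until{$\delta_u\le H$ and $\|y_u\|_\infty\le2H^5$ for all $u$}
\State \Return $y_1,\ldots,y_{\lceil t/2\rceil}$
\end{algorithmic}
\end{algorithm}

The random combinations can be small even when $\mat Xc\bmod q$ is not. For example, if all its coordinates are close to $q/2$, then a combination is small about half of the time. The next lemma shows that small common denominators are the only such obstruction. Let $\operatorname{dist}(x)$ denote the distance from $x$ to the nearest integer.

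\begin{lemma}\label{lem:sketch}
Let $\theta\in\mathbb{R}^n$ and $0<\eta\le H^{-7}$, and let $g$ be uniform in $\{0,\ldots,H^3-1\}^n$. If
\[\Pr[\operatorname{dist}(g\cdot\theta)\le\eta]>2/H,\]
then there are fractions $f_i$, with a common denominator at most $H$, such that $|\theta_i-f_i|\le2\eta$ for all $i$.
\end{lemma}
\begin{proof}
Call $g$ a success if $\operatorname{dist}(g\cdot\theta)\le\eta$. Fix $i$, and cut the range of $g_i$ into runs of $H$ consecutive values. The probability of success exceeds $1/H$, so two successes differ only in coordinate $i$ and lie in the same run. Subtracting them gives $\operatorname{dist}(m\theta_i)\le2\eta$ for some $1\le m<H$. Hence $\theta_i$ is within $2\eta$ of a fraction $f_i$ whose denominator in lowest terms, $d_i$, is less than $H$.

Suppose the least common multiple of the $d_i$ exceeds $H$. Take the first $j$ for which $\delta=\operatorname{lcm}(d_1,\ldots,d_j)$ exceeds $H$, so that $\delta\le H^2$. Condition on $g_{j+1},\ldots,g_n$, and consider $S=\sum_{i\le j}g_if_i$ modulo $1$. If each $g_i$ were uniform modulo $d_i$, then $S$ would be uniform on the group generated by $f_1,\ldots,f_j$, which is $\frac1\delta\ZZ/\ZZ$. The actual distribution differs from this one by at most $nH/H^3\le1/H$ in total variation.

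Replacing $\theta_i$ by $f_i$ for $i\le j$ changes $g\cdot\theta$ by at most $2nH^3\eta\le2H^4\eta$. So a success places $S$ in a fixed arc of length $(4H^4+2)\eta<H^{-2}$. This arc contains at most one multiple of $1/\delta$. The probability of success is then at most $1/\delta+1/H<2/H$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:extract}
Given an image of $\mat X(a,T)$ with $t=|T|\le n^{2/5}$, Algorithm~\ref{alg:extract} returns $\lceil t/2\rceil$ independent integer vectors in $N(a,T)$, with entries of $O(h/t)$ bits. Its expected running time is $\Ot(nth)$.
\end{lemma}
\begin{proof}
The matrix $\mat B$ is size-reduced and generates the lattice of vectors $(z,H^3c)$ with $z\equiv\mat G\mat Xc\pmod q$. An integer vector $y\in N(a,T)$ equals $\mat X\,y[T]$, so it gives the lattice vector $(\mat Gy,H^3y[T])$. This map is linear and injective, and it stretches lengths by at most $H^3\sqrt{tn+1}\le nH^3$. By Lemma~\ref{lem:siegel}, the lattice has $\lambda_{\lceil t/2\rceil}\le n^22^kH^3\le2^{2k}H^3$. So for every choice of $\mat G$, the selected basis vectors have length at most $2^{6k}H^3\le H^4/16$. In particular,
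\begin{equation}\label{eq:small}
\|c_u\|_\infty\le H/16,\qquad\|z_u\|_\infty\le H^4.
\end{equation}

\emph{The output is always correct.} Suppose the final test passes. Since $y_u\equiv\delta_u\mat Xc_u$, the vector $y_u$ is supported on $[a]\cup T$, and modulo $q$ we have
\[\mat A[[a],\cdot]\,y_u\equiv0,\qquad y_u[T]\equiv\delta_uc_u,\qquad\mat Gy_u\equiv\delta_uz_u.\]
All entries on both sides are at most $H^9<q/2$ in absolute value, so these are equalities. The first says that $y_u\in N(a,T)$. The other two say that the linear map above sends $y_u$ to $\delta_u(z_u,H^3c_u)$. These images are independent, and hence so are the $y_u$.

\emph{A trial succeeds with probability at least $1/2$.} Put $\eta=H^4/q\le H^{-7}$. Call $c\in\ZZ^t$ \emph{good} if $\theta=(\mat Xc\bmod q)/q$ satisfies the conclusion of Lemma~\ref{lem:sketch}. If $c$ is not good, then $\|\mat G\mat Xc\bmod q\|_\infty\le H^4$ holds with probability at most $(2/H)^t$, because the rows of $\mat G$ are independent. There are at most $(H/4)^t$ vectors with $\|c\|_\infty\le H/16$. By~\eqref{eq:small} and a union bound, all the $c_u$ are good with probability at least $1-2^{-t}$.

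Let $c_u$ be good. As $2\eta<1/(2H^2)$, each fraction $f_i$ from Lemma~\ref{lem:sketch} is a convergent of $\theta_i$, by Legendre's criterion. Any later convergent is within $4\eta<H^{-2}$ of $f_i$, so its denominator exceeds $H$. The algorithm therefore finds these fractions, and $\delta_u\le H$. Each $\delta_ux[i]$ is within $2\eta qH=2H^5$ of a multiple of $q$, so the test passes.

\emph{Cost of a trial.} The products $\mat G\mat X$ and $\mat Xc_u$ take $\Ot(nt^2k)=\Ot(nth)$ time with classical matrix multiplication. The convergents and denominators take $\Ot(ntk)$. Lattice reduction takes $\Ot(t^{\omega+2}k)=\Ot(t^{\omega}\cdot th)$, and $t^\omega\le n^{24/25}$.
\end{proof}

\section{Column Algorithm}

\subsection{Computing a Reducer}

The \textbf{weight} of an integer matrix is the sum, over its columns, of the largest bit length in the column. A \textbf{compact basis} for an interval $B=(a,b]$ is an integer matrix $\mat Y$ of weight $O(h\log n)$ whose columns form a basis of $N(a,B)$ over $\QQ$. We bound the sum because a few columns may have to be much longer than the rest. For $B=\{j\}$, a compact basis is a non-zero vector in $N(j-1,\{j\})$, which is the $j$-th column of a reducer.

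We partition $[n]$ into $O(n^{3/5})$ intervals of size at most $n^{2/5}$, the \textbf{roots}, and run Algorithm~\ref{alg:column} on each. A call finds half of its basis at low precision, half of the remainder at twice that precision, and so on. It then splits its interval. A root obtains its images from~\eqref{eq:X} and Lemma~\ref{lem:lifting}. Every other call obtains them from the basis of its parent, as described in Lemma~\ref{lem:descend}.

\begin{algorithm}[ht]
\caption{Rational Column Algorithm($B=(a,b]$)}\label{alg:column}
\begin{algorithmic}[1]
\State $T\gets B$;\quad $\mat Y\gets$ the matrix with no columns
\While{$T\ne\emptyset$}
\State Compute an image of $\mat X(a,T)$ \Comment{by lifting, or from the parent's basis}
\State $\mat Y'\gets$ the output of Algorithm~\ref{alg:extract} on this image
\State Choose $T'\subseteq T$ such that $\mat Y'[T',\cdot]$ is square and non-singular
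\State Append $\mat Y'$ to $\mat Y$;\quad $T\gets T\setminus T'$
\EndWhile
\If{$|B|=1$}
\State Output $\mat Y$ as column $b$ of the reducer
\Else
\State Recurse on the two halves of $B$, passing $\mat Y$ to both
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:compact}
The loop in Algorithm~\ref{alg:column} runs $O(\log n)$ times and produces a compact basis for $B$.
\end{lemma}
\begin{proof}
Vectors in $N(a,T)$ are determined by their coordinates in $T$, so the set $T'$ exists. Each iteration at least halves $|T|$ and adds $O(h)$ to the weight. All columns lie in $N(a,T)\subseteq N(a,B)$. Columns found later vanish on the sets $T'$ chosen earlier. So $\mat Y[B,\cdot]$ is, after reordering its rows, block-triangular with non-singular diagonal blocks.
\end{proof}

\begin{lemma}\label{lem:descend}
Let $\mat Y$ be a compact basis for $B=(a,b]$, where $s=|B|\le n^{2/5}$. For $a\le a'<b$ and non-empty $T\subseteq(a',b]$, an image of $\mat X(a',T)$ can be computed in expected time $\Ot(nsh)$.
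\end{lemma}
\begin{proof}
Form the $s\times s$ matrix, with rows indexed by $B$,
\[\mat F=\begin{bmatrix}\mat A[(a,a'],\cdot]\;\mat Y\\ \mat Y[(a',b],\cdot]\end{bmatrix}.\]
If $\mat Fv=0$, then $\mat Yv$ is supported on $[a']$ and is annihilated by the first $a'$ rows of $\mat A$. Strong regularity gives $\mat Yv=0$, so $\mat F$ is non-singular. Column $j\in T$ of $\mat X(a',T)$ lies in $N(a,B)$. Writing it as $\mat Yv$, we find that $\mat Fv$ is the unit vector indexed by $j$. Hence
\begin{equation}\label{eq:descend}
\mat X(a',T)=\mat Y\cdot(\mat F^{-1})[\cdot,T].
\end{equation}

Forming $\mat F$ takes $\Ot(nsh)$ time. It has weight $O(h\log n)$, so by Hadamard's inequality its minors have $O(h\log n)$ bits. We compute its determinant and adjugate exactly in $\Ot(s^3h)\le\Ot(nsh)$ time. A random prime among the first $O(h\log n)$ does not divide $\det\mat F$ with probability at least $1/2$. We draw primes until this happens, and let $q$ be the least power of that prime with $q\ge H^{11}$. Then $\log q=O(h/t)$, where $t=|T|$. Reducing the two factors in~\eqref{eq:descend} modulo $q$ takes $\Ot(nsh)$ time, and multiplying them classically takes $\Ot(nst\cdot h/t)=\Ot(nsh)$.
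\end{proof}

\begin{remark}
The weight does not accumulate along the recursion. The parent's basis serves only to evaluate $\mat X(a',T)$. The size of the new basis is controlled by Lemma~\ref{lem:siegel}, which refers to $\mat A$ itself.
\end{remark}

\paragraph{Running Time Analysis.}
Consider a call with $|B|=s$. In each iteration, Algorithm~\ref{alg:extract} takes expected time $\Ot(nsh)$. The minors of $\mat Y'$ have $\Ot(h)$ bits, so choosing $T'$ takes $\Ot(s^3h)\le\Ot(nsh)$. Unless the call is a root, its parent has size $O(s)$, and the image also takes $\Ot(nsh)$. The intervals at one depth of the recursion are disjoint, and there are $O(\log n)$ depths. These costs therefore add up to
\[\Ot(n^2h)=\Ot(n^3\beta).\]
It remains to count the images at the roots. By Lemma~\ref{lem:lifting}, they take
\[\Ot(n^{3/5}\cdot n^{12/5}\ell)=\Ot(n^3\beta).\]
Together with Lemma~\ref{lem:compact}, applied at the leaves, this proves the following.

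\begin{theorem}\label{thm:reducer}
Let $\mat A$ be a strongly regular $n\times n$ integer matrix with entries of absolute value less than $2^\beta$. A Las Vegas algorithm computes an integer reducer of $\mat A$, with entries of $O(h)$ bits, in expected time $\Ot(n^3\beta)$.
\end{theorem}

\subsection{Recovery of \texorpdfstring{$\mat R$, $\mat V$, and $\mat U$}{R, V, and U}}

For dense $\mat D$, computing $\mat D\mat V$ from $\mat V$ would exceed our budget, as would inverting $\mat V$. We instead pad the input so that these matrices appear inside a reducer.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that the pivots are known. Order them as in Lemma~\ref{lem:orders}, and consider the identity
\begin{equation}\label{eq:pad}
\begin{bmatrix}\mat I&-\mat D[\cdot,J]&-\mat D[\cdot,\bar J]\\0&\mat D[L,J]&\mat D[L,\bar J]\\0&0&\mat I\end{bmatrix}
\begin{bmatrix}\mat I&\mat R[\cdot,J]&\mat R[\cdot,\bar J]\\0&\mat V[J,J]&\mat V[J,\bar J]\\0&0&\mat I\end{bmatrix}
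=\begin{bmatrix}\mat I&0&0\\0&\mat R[L,J]&0\\0&0&\mat I\end{bmatrix}.
\end{equation}
The first factor is a strongly regular $2n\times2n$ integer matrix, and the second is its reducer with unit diagonal. Theorem~\ref{thm:reducer} thus gives $\mat R$ and $\mat V$. Scaling the columns and putting the entries in lowest terms takes $\Ot(n^2h)$ time.

The rows of $\mat U$ indexed by $\bar J$ are rows of the identity. For the others, $\mat D=\mat R\mat U$ gives $\mat U[J,\cdot]=\mat R[L,J]^{-1}\mat D[L,\cdot]$. Let $\mat W$ be the transpose of $\mat R[L,J]^{-1}$, which is upper-triangular. Then
\[
\begin{bmatrix}\mat I&-\mat D[L,\cdot]^T\\0&\mat D[L,J]^T\end{bmatrix}
\begin{bmatrix}\mat I&\mat U[J,\cdot]^T\\0&\mat W\end{bmatrix}
=\begin{bmatrix}\mat I&0\\0&\mat U[J,J]^T\end{bmatrix}.
\]
The right-hand side is lower-triangular, since $\mat U[J,J]=\mat V[J,J]^{-1}$. A second application of Theorem~\ref{thm:reducer} gives the rows $\mat U[J,\cdot]$ up to scaling, and $\mat U[j,j]=1$ fixes the scale.

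It remains to find the pivots. Let $p$ be a prime that divides no leading principal minor of $\mat D[L,J]$. By~\eqref{eq:pad} and Cramer's rule, $\mat R$ and $\mat V$ have residues modulo $p$. The pivot entries are ratios of consecutive leading minors, so they remain non-zero. Hence the pivots over $\FF_p$ are the pivots over $\QQ$, for all but at most $nh$ primes $p$.

We choose $p$ at random among the first $2nh$ primes and reduce $\mat D$ over $\FF_p$ in $\Ot(n^3+n^2\beta)$ time. This gives candidate lists $L$ and $J$. By Lemma~\ref{lem:orders}, the candidate $\mat D[L,J]$ is strongly regular over $\FF_p$, and hence over $\QQ$. So we can always compute the reducer of the first factor in~\eqref{eq:pad}, and its blocks satisfy $\mat R=\mat D\mat V$. We check that $\mat V$ is upper-triangular in the original order and that $\mat R$ is reduced with exactly the candidate pivots. If so, these are the rational pivots, because all decompositions have the same pivots. Otherwise we start again. The expected number of attempts is at most two.
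\end{proof}

\begin{remark}
Applied to the anti-transpose of $\mat D$, the theorem gives the cocycle representatives~\cite{dualities}. Applied to the ordinary filtration that Dey and Hou~\cite{DH} associate with a zigzag of $m$ insertions and deletions, it gives the rational decomposition of that filtration in expected time $\Ot(m^3)$. This is the decomposition from which zigzag representatives are extracted in~\cite{apex}.
\end{remark}

\subsection{Consequences}

\begin{corollary}\label{cor:primes}
Consider a filtration with $n$ simplices, and $m$ primes of $O(\log n)$ bits over which it has the same pivots as over $\QQ$. Its lazy and exhaustive decompositions over all $m$ prime fields can be computed in expected time $\Ot(n^3+mn^2)$. At most $O(n^2\log n)$ primes have different pivots.
\end{corollary}
\begin{proof}
For such a prime $p$, Lemma~\ref{lem:orders} and~\eqref{eq:pad} hold over $\FF_p$ with the same lists $L$ and $J$. So $p$ divides no leading principal minor of the first factor in~\eqref{eq:pad}. By uniqueness, the residue of its rational reducer with unit diagonal is the corresponding reducer over $\FF_p$. A remainder tree reduces one entry modulo all the primes in $\Ot(n+m)$ time. The last claim is the bound $nh$ from the preceding proof.
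\end{proof}

\begin{corollary}\label{cor:algebra}
Let $\mat A$ be a non-singular $n\times n$ integer matrix with entries of absolute value less than $2^\beta$. In expected time $\Ot(n^3\beta)$, a Las Vegas algorithm computes exactly the inverse of $\mat A$, the unnormalized Gram--Schmidt vectors of its columns, and, if $\mat A$ is strongly regular, its $LU$ factorization.
\end{corollary}
\begin{proof}
For $\mat D=\left[\begin{smallmatrix}\mat A&-\mat I\\0&0\end{smallmatrix}\right]$, the last $n$ columns reduce to zero, so the upper-right block of $\mat V$ is $\mat A^{-1}$. If $\mat A$ is strongly regular and $\mat D$ is $\mat A$ with its rows reversed, then the pivots lie on the anti-diagonal, and reversing the rows of $\mat D=\mat R\mat U$ gives the $LU$ factorization.

Finally, $\left[\begin{smallmatrix}\mat I&-\mat A\\0&\mat A^T\mat A\end{smallmatrix}\right]$ is strongly regular. Its reducer with unit diagonal is $\left[\begin{smallmatrix}\mat I&\mat A\mat W\\0&\mat W\end{smallmatrix}\right]$, where $\mat A^T\mat A\mat W$ is lower-triangular. The matrix $(\mat A\mat W)^T\mat A\mat W$ is symmetric and lower-triangular, hence diagonal. So the columns of $\mat A\mat W$ are the Gram--Schmidt vectors.
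\end{proof}

\section{Discussion}

Theorems~\ref{thm:main} and~\ref{thm:lower} determine the randomized worst-case cost of an explicit rational decomposition up to logarithmic factors. They also show that, in the worst case, insisting on the lazy or the exhaustive representatives costs essentially no more than accepting arbitrary ones.

Fast matrix multiplication enters only through a threshold. With roots of size $s$, lifting fits in the budget when $s\ge n^{\omega-2}$, and lattice reduction fits when $s\le n^{1/\omega}$. Both hold for some $s$ as soon as $\omega\le1+\sqrt2$. We do not know whether classical matrix multiplication suffices, or whether the random projection can be avoided. We have made no attempt to optimize constants or logarithmic factors, and we make no claim about practical performance.

The lower bound concerns explicit output. It says nothing about computing the diagram alone, or about compressed representatives. We conclude with the question that Corollary~\ref{cor:primes} answers only in an amortized sense: can the representatives of a simplicial filtration over one fixed finite field be computed in $\Ot(n^2)$ time?

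\appendix

\section{High-Order Lifting}\label{app:lifting}

For completeness, we derive Lemma~\ref{lem:lifting} from the double-plus-one recurrence of Pauderis and Storjohann~\cite{PS}. In this appendix, $\|\cdot\|$ is the largest absolute row sum, so $\|\mat A\|\le2^\ell$.

\begin{proof}[Proof of Lemma~\ref{lem:lifting}]
At most $h$ primes divide $\det\mat A$. We draw $p$ among the first $2h$ primes until $\mat A$ is invertible modulo $p$; each attempt takes $O(n^\omega)$ operations in $\FF_p$~\cite{BH}. Let $m$ be the least power of $p$ with $m\ge2^{2\ell+1}$, so that $\log m=\Theta(\ell)$. Newton iteration gives $\mat A^{-1}\bmod m$ in $\Ot(n^\omega\ell)$ time. Let $q$ be the least power of $m$ with $q\ge2^k$.

Set $e_i=2^i-1$, $\mat C_0=0$, and $\mat E_0=\mat I$, and define
\[
\mat M_i=\mat A^{-1}\mat E_i^2\bmod m,\qquad
\mat E_{i+1}=\frac{\mat E_i^2-\mat A\mat M_i}{m},\qquad
\mat C_{i+1}=\mat C_i(\mat I+m^{e_i}\mat E_i)+m^{2e_i}\mat M_i.
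\]
These are integer matrices. By induction, $\mat A\mat C_i=\mat I-m^{e_i}\mat E_i$. Also $\|\mat E_i\|\le n2^\ell$, because
\[\|\mat E_{i+1}\|\le(n2^\ell)^2/m+n2^\ell/2\le n2^\ell.\]
Let $r$ be least with $m^{e_r}\ge q$. Then $\mat C_r\equiv\mat A^{-1}\pmod q$ and $2^r=O(n/t)$. We compute all the $\mat M_i$ and $\mat E_i$ for $i<r$, but not the $\mat C_i$. The identity
\[\mat C_{i+1}\mat B=\mat C_i\mat B+m^{e_i}\mat C_i(\mat E_i\mat B)+m^{2e_i}\mat M_i\mat B\]
reduces multiplication by $\mat C_{i+1}$ to one multiplication by $\mat C_i$ on twice as many columns. Starting from $\mat C_r\mat B$, we never have more than $2^rt=O(n)$ columns, and their entries have $O(\ell\log n)$ bits. Each of the $r$ levels thus needs $O(1)$ products of $n\times n$ matrices with entries of $\Ot(\ell)$ bits. The result at level $i$ has $2^{r-i}t$ columns with entries of $\Ot(2^i\ell)$ bits, so assembling it takes $\Ot(n^2\ell)$ time.
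\end{proof}

\section{Analysis of Weak Lattice Reduction}\label{app:lattice}

We reduce disjoint pairs of adjacent basis vectors simultaneously. This scheme and its analysis by a potential come from parallel and fast versions of LLL~\cite{Vil,HT,NS}. We stop it early, and we give a proof because we need a bound for every successive minimum. Here $\|\cdot\|$ is the Euclidean or operator norm.

\begin{proof}[Proof of Lemma~\ref{lem:lattice}]
We maintain a unimodular matrix $\mat Z$ and a size-reduced upper-triangular matrix $\mat S$ with entries in $2^{-P}\ZZ$, for a precision $P=O(K)$ chosen below. They satisfy $\mat S=\Theta\mat B\mat Z$, where $\Theta$ is a nearly orthogonal real matrix that we do not compute. Initially, $\mat S=\mat B$ and $\mat Z=\Theta=\mat I$. Put
\[\sigma_i=\log\mat S[i,i],\qquad v_i=\max(0,\sigma_i-\sigma_{i+1}-1),\qquad\Psi=\sum_i(d-i)\sigma_i.\]
While $\sum_iv_i>k$, we perform the following round.
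\begin{enumerate}
\item Choose the even or the odd indices, whichever have the larger sum of $v_i$. For each chosen $i$ with $v_i>0$, find a Lagrange-reduced basis of the $2\times2$ diagonal block at $i,i+1$. Apply the same unimodular transformation to columns $i,i+1$ of $\mat S$ and $\mat Z$.
\item Apply orthogonal transformations to these pairs of rows, so that $\mat S$ is again upper-triangular with positive diagonal. Round the entries on and above the diagonal, with error at most $2^{-P}$.
\item Multiply $\mat S$ and $\mat Z$ on the right by the unit upper-triangular integer matrix $\mat Z'$ defined, from the bottom row up, by
\[\mat Z'[i,j]=-\operatorname{round}\Bigl(\sum_{u>i}\mat S[i,u]\,\mat Z'[u,j]\Big/\mat S[i,i]\Bigr),\qquad i<j.\]
This makes $\mat S$ size-reduced and does not change its diagonal.
\end{enumerate}

\emph{Progress.} Ignore the rounding in step 2 for the moment. The new $\mat S[i,i]$ is the length of a shortest vector of the block. It lies between the two old diagonal entries and is at most $(4/3)^{1/4}$ times their geometric mean. The product of the two diagonal entries is preserved. So both stay within the old range, and $\Psi$ drops by at least $v_i/2$. Over the whole round, $\Psi$ drops by at least $k/4$.

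\emph{Precision.} Assume that, at the start of a round, the singular values of $\Theta$ lie in $[1/2,2]$ and the diagonal of $\mat S$ lies in $[1/2,2^{K+1}]$. The matrix $\mat S$ is its diagonal times a unit triangular matrix with off-diagonal entries at most $1/2$ in absolute value. As $d\le K$, both $\mat S$ and $\mat S^{-1}$ have norm $2^{O(K)}$. Lagrange reduction does not increase the longest column of a block, so the transformations in step 1 and their inverses obey the same bound. So do the unrounded matrix in step 2 and its inverse. None of these constants depends on $P$. Rounding therefore multiplies $\mat S$ on the left by an upper-triangular matrix $\mat I+\mat E$ with $\|\mat E\|\le2^{O(K)-P}$.

Let $N=\lceil8d^2(K+2)/k\rceil+1=O(d^2)$. We take $P$ to be a sufficiently large multiple of $K$. Then $N$ roundings together change lengths and diagonal entries by a factor of at most $2$, and each changes $\Psi$ by at most $k/8$. So the assumption holds throughout the first $N$ rounds. In these rounds, $\Psi$ stays in an interval of length $d^2(K+2)$ and drops by at least $k/8$ each time. The loop thus ends within $N$ rounds.

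\emph{Cost.} Reducing one $2\times2$ block takes $\Ot(K)$ time~\cite{Sch91}. The stopping test and steps 1 and 2 take $\Ot(d^2K)$ time. The entries of $\mat Z'=\mat S^{-1}(\mat S\mat Z')$ and of $\mat Z=\mat B^{-1}\Theta^{-1}\mat S$ have $O(K)$ bits. We compute $\mat Z'$ as in a block triangular solve. We first find the lower half of its rows recursively, add their contribution to the sums for the upper half by one matrix product, and then find the upper half recursively. On a range of $m$ rows, the product takes $O(dm^{\omega-1})$ operations, for a total of $O(d^\omega)$. A round therefore takes $\Ot(d^\omega K)$ time, and the algorithm takes $\Ot(d^{\omega+2}k)$.

\emph{Quality.} At termination, $\sigma_u\le\sigma_j+k+d$ whenever $u\le j$. Since $\mat S$ is size-reduced,
\[\|\mat S[\cdot,i]\|\le\sqrt d\,\max_{u\le i}\mat S[u,u]\le\sqrt d\,2^{k+d}\min_{j\ge i}\mat S[j,j].\]
Among any $i$ independent vectors of $\mat S\ZZ^d$, one has its last non-zero coefficient at some position $j\ge i$, and so has length at least $\mat S[j,j]$. The minimum above is thus at most the $i$-th successive minimum of $\mat S\ZZ^d$. Passing back through $\Theta$ costs a factor of $4$. The columns $b_i$ of $\mat B\mat Z$ therefore satisfy $\|b_i\|\le4\sqrt d\,2^{k+d}\lambda_i\le2^{4k}\lambda_i$.
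\end{proof}

\end{document}
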